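# Safeguarded SOR Without Property A: Global Convergence at the Square Root Rate for the Lowest Eigenvalue of a Symmetric Z-Matrix

Claude

*Autonomous unpublished manuscript*

The SOR iteration with Rayleigh quotient shifts is studied for irreducible symmetric matrices with nonpositive off-diagonal elements. One safeguard is added: no component may fall below a small fraction of the norm of the preceding iterate. It is proved that, with a suitable fixed relaxation factor, the smallest eigenvalue is found in $O(\gamma^{-1/2})$ sweeps up to two logarithmic factors, where $\gamma$ is the eigenvalue separation measured relative to the diagonal blocks. This holds for every ordering, every block partition, and every nonnegative starting vector for which the shifted diagonal blocks are positive definite. A bound independent of the separation is also obtained. Without the safeguard, the same relaxation factor can require order $\gamma^{-1}$ sweeps. The results apply to point relaxation and to an iteration based on a fast Poisson solver.

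## 1. INTRODUCTION

We consider the computation of the lowest eigenpair of

$$(A-\lambda I)x=0,\tag{1.1}$$

where $A$ is real, symmetric and irreducible, of order $n\ge2$, and

$$a_{ij}\le 0,\qquad i\ne j.\tag{1.2}$$

By the Perron–Frobenius theorem the eigenvalues satisfy $\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\lambda_1$ has a positive eigenvector $u$ with $\|u\|=1$. A pencil $A-\lambda B$ with positive diagonal $B$ reduces to (1.1) by scaling. The class includes Schrödinger operators with arbitrary potentials on connected weighted graphs. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_W^2=(Wx,x)$, and inequalities between vectors or matrices are componentwise.

Ruhe [13] studied the iterations

$$A-\mu_sI=V_s-H_s,\qquad x_{s+1}=V_s^{-1}H_sx_s,\qquad \mu_s=(Ax_s,x_s)/(x_s,x_s).\tag{1.3}$$

The SOR splitting [12, 14] is of special interest, since it overwrites a single vector and can still reduce the number of sweeps to the square root of that needed by the Jacobi method. The theory of this gain in [12, 13] has three restrictions. It rests on Young's property A and a consistent ordering [19], so it excludes every graph containing a triangle. It describes only the limit $s\to\infty$. Finally, convergence to $\lambda_1$ is guaranteed by assuming $\mu_1<\lambda_2$.

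For nonsingular Stieltjes systems, Kahan [9] showed that the asymptotic gain survives in any ordering (see also [17]). That result concerns the spectral radius, which equals 1 for the singular matrix $A-\lambda_1I$. Nonasymptotic bounds for preconditioned gradient eigensolvers are given in [2, 10], and square root rates for accelerated versions in [15, 16]. These guarantee convergence to $\lambda_1$ only from a sufficiently good start. Global square root rates are known for the Lanczos method with a random start [11] and for shift-and-invert methods with inner coordinate iterations [18]. For the class (1.2) there are also nearly linear time algorithms built on Laplacian solvers [1], whose operation counts we do not improve. Our question is what relaxation itself can achieve.

We remove all three restrictions for the class (1.2), after adding a small positive lower bound on the components of the iterates. Let $\nu$ be the norm of the part of $A$ outside the diagonal blocks. A consequence of our main theorem is that, with a suitable fixed relaxation factor, the accuracy $\mu_s-\lambda_1\le\varepsilon$ is reached in

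$$O\left(\Big(1+\frac{\nu}{\max(\lambda_2-\lambda_1,\ \varepsilon)}\Big)^{1/2}\right)\tag{1.4}$$

sweeps, up to two logarithmic factors. The ordering and the blocks are arbitrary. The start may be any nonnegative vector whose Rayleigh quotient lies below the spectra of the diagonal blocks. The usual Lanczos bound has the form (1.4) with $\lambda_n-\lambda_1$ in place of $\nu$. Thus the height of a potential, which enters that bound through a square root, enters ours only through the logarithms. To our knowledge, no global square root bound was known for an SOR eigenvalue iteration in an arbitrary ordering.

Section 2 describes the algorithm and proves the oscillation theorem that takes the place of property A. Section 3 contains the rate estimates, the main one being Theorem 4, and applies them to the two splittings of [13]. Section 4 shows that neither the safeguard nor the sign condition can simply be omitted. All results refer to exact arithmetic, and the constants have not been optimized.

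## 2. FORMULATION OF THE ALGORITHM

Partition the unknowns into blocks, taken in any fixed order, and write

$$A=A_D-E-F,\qquad F=E^T\ge0,$$

with $A_D$ block diagonal and $E$ strictly block lower triangular. Let $\bar\mu$ be the smallest eigenvalue of $A_D$, and put

$$D(m)=A_D-mI,\qquad D_s=D(\mu_s),\qquad D=D(\lambda_1),\qquad C=A-\lambda_1I .$$

For $m<\bar\mu$ the matrix $D(m)$ is a Stieltjes matrix. Its inverse is nonnegative and increases with $m$ [17].

We start from a vector with

$$x_1\ge0,\qquad x_1\neq0,\qquad d:=\bar\mu-\mu_1>0.\tag{2.1}$$

The last condition is the one imposed on SOR in [13]. Fix $0<\delta<1$ and a relaxation factor

$$\omega=2/(1+\sigma),\qquad 0<\sigma\le1 .$$

One sweep computes, block after block,

$$z_s=D_s^{-1}(Ex_{s+1}+Fx_s),\qquad x_{s+1}=\max\{\omega z_s+(1-\omega)x_s,\ \delta\|x_s\|\},\tag{2.2}$$

where the maximum is taken in each component. Without the maximum this is (1.3) with $V_s=D_s/\omega-E$. Truncation inside an SOR sweep is familiar from Cryer's method for quadratic programs [3]. The positive bound has a purpose similar to that of the random perturbations in [8].

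We write $q_s=x_{s+1}-x_s$ and

$$\Lambda=(Du,u)=((E+F)u,u),\qquad K=\max\{n,\ \|D\|/d\},\qquad \zeta=3K^2d\,\delta .$$

Then

$$d\le\bar\mu-\lambda_1\le\Lambda\le Kd.\tag{2.3}$$

The safeguard disturbs the descent of the Rayleigh quotient by at most $\zeta$.

**THEOREM 1.** *Let $\delta\le\sigma/(24K^2)$, $0\ne x_s\ge0$ and $\mu_s\le\mu_1+d/2$. Then*

$$\mu_{s+1}+\frac{\sigma}{4}\,\frac{\|q_s\|_{D_s}^2}{\|x_{s+1}\|^2}\le\mu_s+\zeta.\tag{2.4}$$

*Proof.* We follow the form $J(x)=((A-\mu_sI)x,x)$ through the sweep, starting from $J(x_s)=0$. Write $\tilde x=\omega z_s+(1-\omega)x_s$ as the difference $\tilde x^+-\tilde x^-$ of its positive and negative parts. Then $x_{s+1}=\tilde x^++w$ with $0\le w\le\delta\|x_s\|$.

As a function of the block $y$ being updated, $J$ equals $(D_sy,y)-2(b,y)$ plus a constant. Here $b\ge0$ is the corresponding block of $Ex_{s+1}+Fx_s$. We make the update in three moves, with all vectors restricted to that block.

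- Passing from $x_s$ to $\tilde x$ lowers $J$ by exactly $\sigma\|\tilde x-x_s\|_{D_s}^2$.
- Passing to $\tilde x^+$ lowers it by $\|\tilde x^-\|_{D_s}^2-2(D_s\tilde x^+,\tilde x^-)+2(b,\tilde x^-)$, which is at least $\|\tilde x^-\|_{D_s}^2$ by (1.2).
- Adding $w$ changes it by at most $2(D_sx_{s+1},w)-\|w\|_{D_s}^2$.

Since $q_s=(\tilde x-x_s)+\tilde x^-+w$ and $\sigma\le1$, summation over the blocks gives

$$(\mu_{s+1}-\mu_s)\|x_{s+1}\|^2\le-\tfrac{\sigma}{3}\|q_s\|_{D_s}^2+2K^2d\,\delta\,\|x_{s+1}\|\,\|x_s\|.$$

Now use $2\|x_{s+1}\|\|x_s\|\le3\|x_{s+1}\|^2+\|q_s\|^2$ and $d\|q_s\|^2\le2\|q_s\|_{D_s}^2$. ∎

We shall need the classical ground state (Picone) identity, which is checked by expanding the squares. If $W$ is symmetric with nonpositive off-diagonal elements and $z>0$, then

$$(Wy,y)=\sum_i\frac{(Wz)_i}{z_i}\,y_i^2+\sum_{i>j}|w_{ij}|\,z_iz_j\Big(\frac{y_i}{z_i}-\frac{y_j}{z_j}\Big)^2.\tag{2.5}$$

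For $\lambda_1\le m\le\mu_1$ define

$$\alpha(m)=\max_{x\ne0}\frac{((mI-A)x,x)}{(D(m)x,x)}.\tag{2.6}$$

Thus $1+\alpha(m)$ is the spectral radius of the block Jacobi matrix of $A-mI$. The function $\alpha$ is continuous, $\alpha(\lambda_1)=0$, and the choice $x=u$ gives

$$\alpha(m)\ge(m-\lambda_1)/\Lambda.\tag{2.7}$$

As long as $m\le\mu_s<\bar\mu$, the iterates (2.2) satisfy

$$\frac1\omega x_{s+1}+\Big(1-\frac1\omega\Big)x_s\ \ge\ D(m)^{-1}(Ex_{s+1}+Fx_s).\tag{2.8}$$

This inequality is linear and has constant coefficients. We show that its positive solutions cannot stay within fixed bounds for long.

**THEOREM 2.** *Let $\alpha(m)\ge a$, where $0<a\le1$. Let $x_0,\dots,x_T$ be any positive vectors satisfying (2.8) for $0\le s<T$, and suppose that the largest of all their components is at most $\Gamma$ times the smallest. Then*

$$T\le12\Big(\frac1{\sqrt a}+\frac\sigma a\Big)\log\frac{60\,\Gamma}{a}.\tag{2.9}$$

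Garabedian [4] interpreted SOR as a damped wave equation. Guided by this, we adapt the Riccati substitution of oscillation theory [7] to the edges of the graph of $A$, after first averaging in time.

*Proof.* Suppose that (2.9) fails. Put

$$r=\frac{a}{4(\sigma+\sqrt a)}\le\frac14,\qquad \vartheta=\Gamma e^{-rT/3}\le \frac a8,\qquad y_t=\sum_{s=0}^Te^{-r|s-t|}x_s .$$

Fix an integer $t\in[T/3,2T/3]$ and write $y=y_t$, $y'=y_{t+1}$. The numbers $b_i=\log(y'_i/y_i)$ satisfy $|b_i|\le r$.

Multiply (2.8) by $e^{-r|s-t|}$ and sum over $0\le s<T$. The resulting sums of the $x_s$ and the $x_{s+1}$ are $y$ and $y'$, each with one end term missing. The missing terms are at most $\vartheta y$ and $\vartheta y'$. Hence

$$\bar y:=\frac1\omega y'+\Big(1-\frac1\omega\Big)y\ \ge\ (1-\vartheta)z,\qquad z:=D(m)^{-1}(Ey'+Fy).$$

Here $z>0$, because every irreducible component of $A_D$ is coupled to another block. Moreover $\bar y_i=y_ie^{\varphi(b_i)}$, where $\varphi(b)=\log(e^b/\omega+1-1/\omega)$. The value $\varphi(b)$ lies between $0$ and $b$, and $\varphi''\le1/4$ gives

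$$\varphi(b)\le\tfrac12(1+\sigma)b+\tfrac18b^2.\tag{2.10}$$

Taking absolute values in a maximizer of (2.6), we obtain $0\ne\xi\ge0$ with

$$2(E\xi,\xi)\ge(1+a)(D(m)\xi,\xi).$$

By (2.5),

$$(D(m)\xi,\xi)\ \ge\ \sum_i\xi_i^2\,\frac{(Ey'+Fy)_i}{z_i}\ \ge\ (1-\vartheta)\sum_{i,j}E_{ij}\Big(\xi_i^2\frac{y'_j}{\bar y_i}+\xi_j^2\frac{y_i}{\bar y_j}\Big).$$

Let $\langle\cdot\rangle$ denote the average over the pairs $(i,j)$ with $E_{ij}\xi_i\xi_j>0$, with weights proportional to these numbers. For such a pair put

$$\Delta=\log\frac{\xi_iy_j}{\xi_jy_i},\qquad X_1=\Delta+b_j-\varphi(b_i),\qquad X_2=-\Delta-\varphi(b_j).$$

The preceding inequalities give

$$\langle e^{X_1}+e^{X_2}\rangle\le\frac{2}{(1-\vartheta)(1+a)}\le2-\tfrac23a.\tag{2.11}$$

We have $|X_1+X_2|\le2r$, and $X=(X_1-X_2)/2$ differs from $\Delta$ by at most $3r/2$. Using (2.10), we find

$$\begin{aligned}e^{X_1}+e^{X_2}&=2e^{(X_1+X_2)/2}\cosh X\ \ge\ 2+(X_1+X_2)+\tfrac12X^2\\&\ge2+\tfrac12(b_j-b_i)+\tfrac14\Delta^2-\sigma r-\tfrac{11}8r^2.\end{aligned}\tag{2.12}$$

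Set $Y_t=\langle\Delta\rangle$. The term $b_j-b_i$, which carries the dependence on the ordering, is an exact difference in time:

$$\langle b_j-b_i\rangle=Y_{t+1}-Y_t .$$

Since $\langle\Delta^2\rangle\ge Y_t^2$, $\sigma r\le a/4$ and $r^2\le a/16$, we obtain from (2.11) and (2.12) the Riccati inequality

$$Y_{t+1}\le Y_t-\tfrac12(a+Y_t^2).\tag{2.13}$$

As $|Y_{t+1}-Y_t|\le2r\le1/2$, it follows that $a+Y_t^2\le1$. Consequently $a+Y^2\le\frac94(a+Y_t^2)$ for all $Y$ between $Y_t$ and the right side of (2.13). Integrating $\sqrt a/(a+Y^2)$ over this interval, we see that $\arctan(Y_t/\sqrt a)$ falls by at least $\frac29\sqrt a$ when $t$ increases by one.

This can happen fewer than $15/\sqrt a$ times in succession, whereas there are at least $T/3-1$ admissible values of $t$. So $T<48/\sqrt a$, which is less than the right side of (2.9), a contradiction. ∎

## 3. RATE OF CONVERGENCE

We measure the separation of $\lambda_1$ by the largest $\gamma\in(0,1]$ such that

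$$\gamma\max\{\|v\|_D^2,\ \Lambda\|v\|^2\}\le(Cv,v)\qquad\text{whenever }(Dv,u)=0.\tag{3.1}$$

For point relaxation with constant diagonal we have $D=\Lambda I$. If $\gamma<1$, then $1-\gamma$ is the second eigenvalue of the Jacobi matrix of $C$, and the factor $\omega_c$ of [13] corresponds to $\sigma=(2\gamma-\gamma^2)^{1/2}$.

In general, with $g=\lambda_2-\lambda_1$ and $\nu=\|E+F\|$,

$$\Lambda\le\nu,\qquad\gamma\ge g/(g+2\nu).\tag{3.2}$$

To see the second inequality, write $v=w+\tau u$ with $(w,u)=0$. Then $\|w\|_D^2=\|v\|_D^2+\Lambda\tau^2$. The maximum in (3.1) is therefore at most

$$\|w\|_D^2+\Lambda\|w\|^2\le(Cw,w)+2\nu\|w\|^2\le(1+2\nu/g)(Cv,v).$$

The limiting splitting $C=V-H$ is given by

$$2V=\sigma D+S+C,\qquad 2H=\sigma D+S-C,\qquad S=F-E.$$

To control the skew part $S$, put $\pi_{ij}=E_{ij}u_iu_j$ and $\hat y_i=y_i/u_i$. Since $Cu=0$ and $Du=(E+F)u\ge0$, the identity (2.5) gives

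$$\sum\pi_{ij}(\hat y_i-\hat y_j)^2\le\|y\|_C^2,\qquad\sum\pi_{ij}(\hat y_i^2+\hat y_j^2)\le\|y\|_D^2.\tag{3.3}$$

In particular $2|(Ey,y)|\le\|y\|_D^2$, also for complex $y$, and $\|y\|_C^2\le2\|y\|_D^2$. Define

$$G(y,z)=\sum\pi_{ij}(\hat y_i\hat z_i-\hat y_j\hat z_j),\qquad Q(y,z)=\sum\pi_{ij}(\hat y_i+\hat y_j)(\hat z_i-\hat z_j).$$

The form $G$ is symmetric. Expansion and (3.3) show that

$$\begin{gathered}(Sy,z)=G(y,z)-Q(y,z),\qquad G(z,z)=Q(z,z),\qquad G(u,z)=\tfrac12Q(u,z),\\ |Q(y,z)|\le\sqrt2\,\|y\|_D\|z\|_C,\qquad|G(y,y)|\le\|y\|_D^2.\end{gathered}\tag{3.4}$$

We first record a counterpart of Kahan's theorem. By [13, Theorem 2], it bounds the asymptotic rate of the iteration without safeguard.

**THEOREM 3.** *The eigenvalue $1$ of $V^{-1}H$ is simple, and every other eigenvalue $\rho$ satisfies*

$$|\rho|^2\le1-\frac{4\sigma}{\sigma^2/\gamma+2\sigma+5/2}.$$

*In particular, $\sigma=\sqrt\gamma$ gives $|\rho|^2\le1-0.7\sqrt\gamma$ in every ordering.*

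*Proof.* Simplicity follows because $u$ spans the null space of $C$ and $(Vu,u)=\sigma\Lambda/2\ne0$.

Let $Hx=\rho Vx$ with $\rho\ne1$ and $\|x\|_D=1$. Write $(Cx,x)=c$ and $(Sx,x)=ib$. From $2|(Ex,x)|\le1$ we get $c^2+b^2\le2c$. Since $\rho=(\sigma+ib-c)/(\sigma+ib+c)$,

$$1-|\rho|^2=\frac{4\sigma c}{(\sigma+c)^2+b^2}\ge\frac{4\sigma}{\sigma^2/c+2\sigma+2}.$$

Write $x=\tau u+v$ with $(Dv,u)=0$. Pairing the eigenvalue equation with $u$ gives $\sigma\Lambda\tau=-(Sv,u)$, and $|(Sv,u)|^2\le\Lambda c/2$ by (3.4). Hence

$$1=\Lambda|\tau|^2+\|v\|_D^2\le c\Big(\frac1{2\sigma^2}+\frac1\gamma\Big),$$

so that $\sigma^2/c\le\sigma^2/\gamma+1/2$. ∎

With the safeguard, a rate of this order holds for the whole computation, up to logarithmic factors.

**THEOREM 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $A$ be symmetric and irreducible and satisfy (1.2). Let the blocks and their order be arbitrary, and let $x_1$ satisfy (2.1). If $0<\varepsilon\le\Lambda$, $0<\sigma\le1$ and*

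$$0<\delta\le c_0\Big(\frac{\sigma\varepsilon}{K\Lambda}\Big)^4,\tag{3.5}$$

*then the iteration (2.2) reaches $\mu_s\le\lambda_1+\varepsilon$ within*

$$N=c_1\Big(\frac1\sigma+\frac\sigma{\gamma_\varepsilon}\Big)\log\frac{4\Lambda}{d}\,\log\frac1\delta\tag{3.6}$$

*sweeps, where $\gamma_\varepsilon=\max\{\gamma,\varepsilon/\Lambda\}$. For $\sigma=\sqrt{\gamma_\varepsilon}$ the expression in parentheses equals $2/\sqrt{\gamma_\varepsilon}$.*

If $\varepsilon>\Lambda$, the start is already accurate enough, by (2.3). To obtain (1.4), use (3.2) and take $\sigma^2=\hat g/(\hat g+2\nu)$ with $\hat g=\max(g,\varepsilon)$. Taking $\hat g=\varepsilon$ gives the corresponding bound without any knowledge of $\lambda_2$.

*Proof.* Put $L=\log(1/\delta)$, $\ell=\log(4\Lambda/d)$ and $e_s=\mu_s-\lambda_1$. We take $c_0\le1/24$. Then $\delta\le\sigma/(24K^2)$, and $L$ exceeds $1$, $\log K$ and $\log(\Lambda/\varepsilon)$. The sign $\lesssim$ hides absolute constants independent of $c_0$ and $c_1$.

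We have $\ell\le2K$, $1/\sigma+\sigma/\gamma_\varepsilon\le2\Lambda/(\sigma\varepsilon)$ and $\delta L\le4\delta^{3/4}$. Once $c_1$ is fixed, we can therefore choose $c_0$ so that

$$N\zeta\le\varepsilon d/(4\Lambda).\tag{3.7}$$

We consider only the first $N$ sweeps. By induction and (3.7), Theorem 1 applies to all of them.

*(i) Halving $\alpha$.* Put $m_{-1}=\mu_1$. For $k\ge0$ let $m_k$ be the largest $m\in[\lambda_1,\mu_1]$ with $\alpha(m)\le2^{-k}$. Fix $k$ with $a:=2^{-k}\ge\varepsilon/(2\Lambda)$, so that $N\zeta\le ad/2$.

Stage $k$ begins at an index $s_0$ with $\mu_{s_0}\le m_{k-1}$ and lasts as long as $\mu_s>m_k$. We claim that the number $T$ of its sweeps satisfies

$$T\lesssim\ell\left[L\Big(\frac{\sqrt a}\sigma+\frac1{\sqrt a}+\frac\sigma a\Big)+\frac1\sigma\right].\tag{3.8}$$

If the stage is not empty, then $m_k<\mu_1$, and so $\alpha(m_k)=a$. Write $m=m_{k-1}$ and

$$\kappa_s=\frac{\|q_s\|_{D_s}}{\|x_{s+1}\|_{D_s}},\qquad R_s=\frac{\|x_{s+1}\|_{D_s}^2}{\|x_{s+1}\|^2},\qquad w_s=d+\frac{m-\mu_s+(s-s_0)\zeta}a .$$

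Then (2.4) reads

$$\sigma\kappa_s^2R_s\le4a(w_{s+1}-w_s).\tag{3.9}$$

In particular $w_s$ is nondecreasing. Since $m-\lambda_1\le2a\Lambda$, by (2.7) for $k\geq 1$ and by (2.3) for $k=0$, we have $d\le w_s\le4\Lambda$.

If $k\ge1$, we use $x_{s+1}$ as a trial vector in (2.6). With $\alpha(m)\le2a$ this gives

$$R':=\frac{(D(m)x_{s+1},x_{s+1})}{\|x_{s+1}\|^2}\ge\max\Big\{d,\ \frac{m-\mu_{s+1}}{2a}\Big\}.$$

Hence $w_{s+1}\le\frac72R'$ and $R_s=R'+m-\mu_s\ge R'/2\ge w_{s+1}/7$.

If $k=0$, we have instead $R_s\ge\bar\mu-\mu_s\ge w_s/2$. We then apply $\min(X,1)\le2X/(1+X)$ to $X=(w_{s+1}-w_s)/w_s$.

In both cases (3.9) yields $\min(\kappa_s^2,1)\le28(a/\sigma)(w_{s+1}-w_s)/w_{s+1}$. Summing over the stage,

$$\sum_s\min(\kappa_s^2,1)\le28\,a\ell/\sigma.\tag{3.10}$$

Now consider a run of consecutive sweeps of the stage in which

$$\kappa_s\le\tfrac12\ \text{ for all }s,\qquad\sum_s\kappa_s\le L.\tag{3.11}$$

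We show that such a run is short. First, $\log\|x_s\|_{D_s}$ and $\log\|x_{s+1}\|_{D_s}$ differ by at most $2\kappa_s$. Next, with $d_s=\bar\mu-\mu_s$, the quotient $\|x_{s+1}\|_{D_{s+1}}^2/\|x_{s+1}\|_{D_s}^2$ lies between $1$ and $d_{s+1}/d_s$. The numbers $d_s$ lie in $[d/2,Kd]$, and their decreases total at most $d/2$. So the total variation of $\log d_s$ is $\lesssim L$.

It follows that $\log\|x_s\|_{D_s}$, and hence also $\log\|x_s\|$, varies by $\lesssim L$ during the run. All components of $x_{s+1}$ lie between $\delta\|x_s\|$ and $\|x_{s+1}\|$. Theorem 2, at the level $m_k$, therefore applies to the vectors produced in the run, with $\log\Gamma\lesssim L$. Thus there is an integer

$$T_0\lesssim Lh_a,\qquad h_a=a^{-1/2}+\sigma/a,$$

such that (3.11) fails for every run of $T_0$ sweeps.

By the Cauchy–Schwarz inequality, each such run contributes at least $\min(1/4,L^2/T_0)$ to the sum (3.10). Cutting the stage into runs of length $T_0$, we obtain

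$$T\le T_0\Big[1+\frac{28a\ell}\sigma\Big(4+\frac{T_0}{L^2}\Big)\Big]\lesssim Lh_a+\frac{a\ell}\sigma\,(Lh_a+h_a^2).$$

Since $ah_a/\sigma=\sqrt a/\sigma+1$ and $ah_a^2/\sigma\le2/\sigma+2\sigma/a$, this proves (3.8).

*(ii) Halving a small error.* Put $h=1/\sigma+\sigma/\gamma$ and $T=\lceil200h\rceil$. Suppose that

$$\varepsilon/2\le\eta\le10^{-6}\sigma\Lambda/h,\qquad e_{s_0}\le2\eta.\tag{3.12}$$

We claim that $e_s\le\eta$ for some $s\in[s_0,s_0+T]$. The argument uses a corrected energy, as in decay estimates for damped waves [6].

Write $x_s=\tau_su+v_s$ with $(Dv_s,u)=0$. Then $\tau_s\ge0$ and $\|v_s\|_C^2=e_s\|x_s\|^2$. Define

$$W_s=\sigma\|v_s\|_D^2+G(v_s,v_s).$$

By (3.1) and (3.4),

$$|W_s|\le\big(\sigma/\gamma+\sqrt{2/\gamma}\big)\|v_s\|_C^2\le2h\,e_s\|x_s\|^2.\tag{3.13}$$

Let $f=x_{s+1}-\omega z_s-(1-\omega)x_s\ge0$ be the correction made by the safeguard. As $D=D_s+e_sI$, the sweep can be written

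$$Cx_{s+1}+Hq_s=Df/\omega+e_sz_s.\tag{3.14}$$

We pair this equation with $v_{s+1}$.

On the left, both terms of $q_s=(\tau_{s+1}-\tau_s)u+(v_{s+1}-v_s)$ have $D$-norm at most $\|q_s\|_D$. Hence (3.4) gives

$$\begin{aligned}(Dq_s,v_{s+1})&\ge\tfrac12\big(\|v_{s+1}\|_D^2-\|v_s\|_D^2\big),\\ G(q_s,v_{s+1})&\ge\tfrac12\big(G(v_{s+1},v_{s+1})-G(v_s,v_s)-\|q_s\|_D^2\big)-\tfrac1{\sqrt2}\|q_s\|_D\|v_{s+1}\|_C .\end{aligned}$$

Each of $|Q(q_s,v_{s+1})|$ and $|(Cq_s,v_{s+1})|$ is at most $\sqrt2\,\|q_s\|_D\|v_{s+1}\|_C$. Altogether,

$$(Cx_{s+1}+Hq_s,v_{s+1})\ge\tfrac12\|v_{s+1}\|_C^2+\tfrac14(W_{s+1}-W_s)-2\|q_s\|_D^2 .$$

On the right, $Du\ge0$ implies $(Df,v_{s+1})\le(f,Dx_{s+1})$. Where $f_i>0$, the $i$th component of $x_{s+1}$ equals $\delta\|x_s\|$, so that $(Dx_{s+1})_i\le Kd\,\delta\|x_s\|$. Also $z_s\ge0$ gives $f\le x_s+\delta\|x_s\|$, and thus $\sum f_i\le2K\|x_s\|$. Therefore $(Df,v_{s+1})\le\zeta\|x_s\|^2$, and we arrive at

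$$\tfrac12e_{s+1}\|x_{s+1}\|^2+\tfrac14(W_{s+1}-W_s)\le2\|q_s\|_D^2+e_s\|z_s\|\,\|v_{s+1}\|+\zeta\|x_s\|^2.\tag{3.15}$$

Here $\|z_s\|\le\max(\|x_s\|,\|x_{s+1}\|)$, since $0\le z_s\le x_{s+1}/\omega+(1-1/\omega)x_s$.

Suppose that the claim is false. By (3.7) we have $T\zeta\le\eta$, so $\eta<e_s\le3\eta$ for $s_0\le s\le s_0+T$. Since $\sigma/h\le\gamma$, it follows from (3.1) and (3.12) that

$$\big|\tau_s-\|x_s\|\big|\le\|v_s\|\le0.002\,\|x_s\|.\tag{3.16}$$

Every vector $q=\tau u+v$ with $(Dv,u)=0$ satisfies $\|q\|^2\le2\tau^2+2\|v\|^2\le6\|q\|_D^2/(\gamma\Lambda)$. Consequently $\|q\|_D^2\le2\|q\|_{D_s}^2$, and (2.4) gives

$$\sum_{s=s_0}^{s_0+T-1}\frac{\|q_s\|_D^2}{\|x_{s+1}\|^2}\le\frac{16\eta}\sigma.\tag{3.17}$$

Using $|\tau_{s+1}-\tau_s|\le\|q_s\|_D/\sqrt\Lambda$, we deduce

$$\sum_s\frac{|\tau_{s+1}-\tau_s|}{\|x_{s+1}\|}\le\Big(\frac{16T\eta}{\sigma\Lambda}\Big)^{1/2}\le0.06 .$$

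The iteration is homogeneous, so we may take $\|x_{s_0}\|=1$. The last estimate and (3.16) then give $0.8\le\|x_s\|^2\le1.25$ throughout.

Sum (3.15), insert (3.13), (3.16) and (3.17), and divide by $\eta$. The result is

$$0.4\,T-3.75\,h\le40/\sigma+0.01\,T+1.25 .$$

Hence $T\le116h$, a contradiction.

*(iii) Counting the sweeps.* Let $a_*=2^{-k_*}$ be the largest power of $1/2$ not exceeding $\max\{\varepsilon/\Lambda,\ 10^{-6}\sigma/h\}$. Then $k_*\lesssim L$ and $\sigma/a_*\lesssim1/\sigma+\sigma/\gamma_\varepsilon$. We sum (3.8) over $0\le k\le k_*$ and use $a_*^{-1/2}\le1/\sigma+\sigma/a_*$. These stages together take

$$\lesssim\ell L\,(1/\sigma+\sigma/\gamma_\varepsilon)$$

sweeps. At their end $e_s\le a_*\Lambda$, by (2.7).

If $a_*\Lambda\le\varepsilon$, we are done. Otherwise $\varepsilon/\Lambda<a_*\le10^{-6}\sigma/h\le\gamma$, so $\gamma_\varepsilon=\gamma$. We then apply (ii) with $\eta=a_*\Lambda/2,\ a_*\Lambda/4,\dots$ until $\eta\le\varepsilon$. This takes $\lesssim Lh$ further sweeps. For a sufficiently large absolute $c_1$ the total is less than $N$. ∎

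We apply the theorem to the two splittings treated in [13].

**EXAMPLE 1.** *Point SOR.* Here $\bar\mu=\min a_{ii}$, and a start satisfying (2.1) is always at hand. Take an index where this minimum is attained, together with one of its neighbors. The lowest eigenvector of the corresponding $2\times2$ submatrix, extended by zeros, has Rayleigh quotient below $\bar\mu$. No lower bound on its overlap with $u$ is needed.

If $A$ is a weighted graph Laplacian plus a diagonal potential, then $\nu$ is at most the largest weighted degree. The bound (1.4) thus holds, with $\nu$ independent of the potential, for the nine-point formula, periodic meshes of odd length, and triangulations with nonnegative edge weights. The unknowns may be numbered in any way.

**EXAMPLE 2.** *Poisson solver.* Let $A=A_0+P$, where $A_0=-\Delta_h$ is the five-point Dirichlet Laplacian on a rectangle and $P$ is diagonal with spread $\chi=\max p_{ii}-\min p_{ii}>0$. The rate estimate in [13, Theorem 3] is asymptotic and assumes $\chi<g$. Put $p=\max p_{ii}+\chi$ and, following Golub and Varga [5], form the doubled matrix

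$$\mathcal A=\begin{pmatrix}A_0+pI&P-pI\\P-pI&A_0+pI\end{pmatrix}.$$

It is irreducible and satisfies (1.2). On vectors $(y,y)$ it acts as $A$. On vectors $(y,-y)$ it acts as $A+2(pI-P)$, whose eigenvalues are at least $\lambda_1+2\chi$. So the lowest eigenvalue of $\mathcal A$ is $\lambda_1$, with separation at least $\min(g,2\chi)$.

One block sweep consists of two fast solves with $-\Delta_h+(p-\mu_s)I$. Start with the lowest eigenvector of $A_0$ in both halves. Then $d\ge\chi$ and $\Lambda\le\nu=2\chi$, so the first logarithm in (3.6) is bounded. With $\sigma$ chosen as after Theorem 4, the accuracy $\varepsilon$ is reached in

$$O\left(\Big(1+\frac{\chi}{\max(g,\varepsilon)}\Big)^{1/2}\log\frac1\delta\right)$$

Poisson solves. No restriction is placed on the spread. Apart from its effect on $g$, the mesh enters only through $K=O(n+\|A_0\|/\chi)$ in (3.5).

## 4. TWO COUNTEREXAMPLES

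In view of Theorem 3, one might expect the safeguard to be unnecessary when the start has a large component along $u$. This is not so. Take

$$A=\begin{pmatrix}2&-2\\-2&2\end{pmatrix}\oplus\begin{pmatrix}1+g&-1\\-1&1+g\end{pmatrix},\qquad x_1=(1,2,1,2)^T.\tag{4.1}$$

For small $g>0$ we have $\lambda_1=0$, $\lambda_2=g$ and $\mu_1=0.3+g/2$.

**THEOREM 5.** *There is an absolute $c>0$ such that, for $0<g,\sigma\le c$, point SOR without the safeguard applied to (4.1) gives*

$$\mu_s\ge\tfrac23g\qquad\text{for all }s\le\frac{c}{\sigma\sqrt g}.$$

*Proof.* In each of the two subsystems, let $t$ be the quotient of the most recently computed component by the other one. Initially $t=2$, and each sweep applies twice the increasing map

$$\Phi(t)=\omega\beta-(\omega-1)/t .$$

In the first subsystem $\beta=\beta'=2/(2-\mu_s)$, and in the second $\beta=\beta''=1/(1+g-\mu_s)$. Call the two quotients $t'$ and $t''$. Let $x_s(i)$ denote the components of $x_s$, and put $Z_s=x_s(4)/x_s(2)$. A sweep multiplies $Z_s$ by the two new values of $t''/t'$.

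The first move in the proof of Theorem 1 gives

$$\mu_s-\mu_{s+1}=\sigma\|q_s\|_{D_s}^2/\|x_{s+1}\|^2,\tag{4.2}$$

so $\mu_s$ is nonincreasing. Since $\beta'\ge1$, we always have $t'\ge1$.

As long as $\mu_s\ge2g$, we have $\beta''\ge\beta'$. By induction the new quotients then satisfy

$$1\le t'\le t''\le3,\qquad t''-t'\ge\beta''-\beta'.$$

Thus $0\le q_s\le x_{s+1}$, and by (4.2) the Rayleigh quotient falls by at most $2\sigma$ in a sweep. There are therefore at least $1/(20\sigma)$ sweeps with $\mu_s\ge0.2$. In these sweeps $\beta''-\beta'\ge0.1$, provided $g\le0.01$, and so $t''/t'\ge31/30$.

Let $s_0$ be the first index with $\mu_{s_0}<2g$; if there is none, we are done. We have shown that $\log Z_{s_0}\ge c_2/\sigma$ for an absolute $c_2>0$.

Suppose now that $s\ge s_0$, $x_s>0$ and $Z_s\ge2$. The second subsystem then carries at least two thirds of $\|x_s\|^2$. Hence $\mu_s\ge2g/3$ and

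$$\big(x_s(3)-x_s(4)\big)^2\le\mu_s\|x_s\|^2\le3g\big(x_s(3)^2+x_s(4)^2\big).$$

It follows that $t''=1+O(\sqrt g)$. As $\beta''=1+O(g)$, the next two values of $t''$ have the same form, and in particular $x_{s+1}>0$.

At $s=s_0$ we have $t'\le t''\le t_*:=1+c_3\sqrt g$, with an absolute $c_3\ge3$. In the first subsystem, for $\mu_s<2g$ and small $g$,

$$t_*-\Phi(t_*)=\frac{(t_*-1)(t_*-\omega+1)}{t_*}-\omega(\beta'-1)\ge\frac{(t_*-1)^2}{t_*}-3g\ge0 .$$

So $t'\le t_*$ from then on. Therefore $\log Z_s$ falls by at most $O(\sqrt g)$ in a sweep, and it needs at least $c/(\sigma\sqrt g)$ sweeps to pass from $c_2/\sigma$ to below $\log2$. ∎

For (4.1) we have $\gamma=g/2$, $\Lambda/d<3$ and $K=4$. A sufficiently small negative element in positions $(2,3)$ and $(3,2)$ makes $A$ irreducible. By continuity, $\mu_s-\lambda_1>g/2$ then still holds for the finitely many sweeps in question.

With $\sigma=\sqrt\gamma$, the ordinary iteration thus needs at least a constant times $1/g$ sweeps to reach the accuracy $g/2$. With the safeguard, Theorem 4 gives $O(g^{-1/2}\log(1/g))$ sweeps. The matrix is tridiagonal, so even property A does not prevent this loss. The early sweeps make the component along $u$ exponentially small relative to the others, and the lower bound in (2.2) is what excludes this.

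Finally, the square root gain can disappear without the sign condition. Let $A=J+gww^T$, where $J$ is the $3\times3$ matrix of ones and $w$ is a unit vector with $Jw=0$. For small $g$ we have $\lambda_1=0$, $\lambda_2=g$ and $D=I+O(g)$.

For point SOR with $1\le\omega<2$, the matrix $V^{-1}A$ differs by $O(g)$ from a bounded matrix of rank one with trace $1-(1-\omega)^3\ge1$. Its two eigenvalues other than the zero belonging to $u$ therefore have product $O(g)$ and sum at least $1-O(g)$. One of them is $O(g)$. The asymptotic convergence factor is hence at least $1-O(g)$, uniformly in $\omega$.
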